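# On the convergence of lexicographic value iteration in stationary possibilistic Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Keywords:** Markov Decision Process; Possibility theory; Lexicographic comparisons; Value iteration; Counterexample

## Abstract

Lexicographic criteria rank the policies of a possibilistic Markov Decision Process by comparing their matrices of trajectories. The main theorem of Ben Amor, El Khalfi, Fargier and Sabbadin (2018) states that the policies computed by lmax(lmin) value iteration converge to an optimal policy. This theorem is false, so it has no proof at full strength, simpler or otherwise. We give two five-state counterexamples. In the first, the policies alternate forever. In the second, they converge to a strictly suboptimal policy. We then give short proofs of weaker statements that hold for every finite process under the lmax(lmin) criterion. The bounded evaluation of a policy is eventually periodic. With $n$ states, every policy computed from stage $2n^2$ on is optimal for the *first row* of the matrices at long horizons. This guarantee does not extend to two rows.

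## 1. Introduction

Markov Decision Processes (MDPs) are usually formulated with probabilities and additive rewards [12]. When only ordinal information is available, one can use possibilistic MDPs [13], which rest on the qualitative utilities of Dubois and Prade [7]. These utilities produce many ties, a defect known as the *drowning effect*. Fargier and Sabbadin [8] broke the ties lexicographically for one-step decisions. Their criteria were later carried over to decision trees [1], finite-horizon MDPs [4] and stationary MDPs [2,3].

The main theorem of [3], its Proposition 10, asserts that lexicographic value iteration settles on an optimal stationary policy after finitely many stages. Our aim was to simplify its proof. That aim cannot be met, because both the convergence and the optimality fail. We know of no earlier correction. We therefore give a short disproof, followed by proofs of what we can recover. Like the statements in [3], ours concern the optimistic criterion lmax(lmin).

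The mechanisms behind the counterexamples are known in other settings. Chatterjee and Ibsen-Jensen [5] force periodic decisions in finite-horizon stochastic MDPs with two actions that enter a cycle at different points. Examples 1 and 3 use the same device. In undiscounted problems, an action that only postpones a gain may be greedy without being optimal [12]. Drougard et al. [6] pointed this out for possibilistic MDPs with terminal preferences, and Example 2 is a lexicographic variant.

On the positive side, Madani [10] proved that value iteration finds an optimal cycle of a deterministic average-reward MDP in $O(n^2)$ stages, and Naaf [11] studied fixed points in absorptive semirings. Proposition 6 is close in spirit to these works, and its greedy step is the classical argument of negative dynamic programming [14]. Proposition 4 uses the pumping argument for finite automata.

Section 2 fixes the notation and recalls the claims of [3]. Section 3 presents the counterexamples and Section 4 the corrected statements. The proofs are in Appendix A. None of them uses a result of [3].

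## 2. Background and notations

### 2.1. Stationary possibilistic MDPs

A stationary possibilistic MDP (ΠMDP) has a set $S$ of $n$ states, finite nonempty action sets $A_s$, normalized possibility distributions $\pi(\cdot|s,a)$ and utilities $\mu(s)\in[0,1]$. Let $L$ be the finite set of levels taken by $\pi$ and $\mu$. A *successor* of $(s,a)$ is a state $s'$ with $\pi(s'|s,a)>0$. A *policy* $\delta$ assigns an action to each state.

A *trajectory* of length $E$ is a sequence $\tau=(s_0,a_0,s_1,\dots,s_E)$ in which each $s_i$ is a successor of $(s_{i-1},a_{i-1})$. Its vector is
$$v_\tau=(\mu(s_0),\pi_1,\mu(s_1),\dots,\pi_E,\mu(s_E)),\qquad \pi_i=\pi(s_i|s_{i-1},a_{i-1}).$$

### 2.2. Lexicographic comparisons of policies

For a finite or infinite list $v$ of levels, $[v]_c$ denotes its $c$ smallest entries, with repetitions, in nondecreasing order. We pad with 1's if $v$ is too short. Sorted lists are compared lexicographically. With a comma for concatenation, we have
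$$[v,w]_c=[v,[w]_c]_c,\tag{1}$$
$$[v,w]_c\le [v]_c,\tag{2}$$
$$[w]_c\le[w']_c\ \Longrightarrow\ [v,w]_c\le[v,w']_c.\tag{3}$$
The first two are immediate. For (3), note that of two distinct sorted lists of equal length, the smaller has more copies of the least level at which their multiplicities differ. Adjoining $v$ does not affect this test, and cutting after $c$ entries preserves weak inequalities. Now apply (1).

The matrix $U^\delta_E(s)$ has one row for each trajectory of length $E$ that starts at $s$ and follows $\delta$. The row is $v_\tau$ sorted increasingly, and the rows are listed from largest to smallest. Two matrices are compared at the first entry, in reading order, where they differ.

If one matrix runs out of rows first, [3] prefers it. This amounts to completing all matrices with rows of a symbol $*$ placed above 1. Our results hold equally if $*$ is placed below 0.

Let $[U]_{l,c}$ consist of the first $l$ rows of $U$, each cut to $c$ entries. We write
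$$\delta\succeq^{E,s}_{l,c}\delta'\quad\text{iff}\quad [U^\delta_E(s)]_{l,c}\ge[U^{\delta'}_E(s)]_{l,c}.$$

### 2.3. The algorithms and their claimed properties

*Bounded iterations value iteration* (BI-VI) starts from $V_0(s)=(\mu(s))$. At stage $E$, it forms the ordered matrix $Q_E(s,a)$ from the rows
$$(\mu(s),\pi(s'|s,a),x),\qquad s'\text{ a successor of }(s,a),\quad x\text{ a row of }V_{E-1}(s').\tag{4}$$
It chooses $\delta_E(s)$ to maximize $Q_E(s,\cdot)$, and sets $V_E(s)=Q_E(s,\delta_E(s))$. Ties may be broken in any way.

*Bounded utility value iteration* (BU-VI) replaces each $Q_E(s,a)$ by $[Q_E(s,a)]_{l,c}$, and halts when $V_E=V_{E-1}$.

*Bounded utility policy iteration* (BU-PI) evaluates the current policy by the same truncated recursion with the actions fixed. It then updates the policy greedily, and halts when the policy is unchanged.

The pseudo-code of [3] adjoins $\mu(s')$ where (4) has $\mu(s)$. We follow the definition of $v_\tau$ and the worked examples of [3]. Propositions 1 and 2 below use only the least entry of each row, which in our examples is the same under both readings.

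The following claims are made in [3] for every ΠMDP.

- **C1** (Proposition 7 and Corollary 1). For all $l,c$, the matrices $[U^\delta_E(s)]_{l,c}$, and those of BU-VI, are eventually constant in $E$.
- **C2** (Proposition 8). BU-PI halts with a policy that is optimal for the bounds $(l,c)$.
- **C3** (Proposition 9). The limiting preference between policies is the same for all bounds $(l,c)$ beyond some $(l^*,c^*)$.
- **C4** (Proposition 10, the main theorem). The policies $\delta_E$ of BI-VI are eventually constant, and their limit is optimal for the preference given by C3.

## 3. Counterexamples to convergence and optimality

In all examples, the listed transitions have possibility 1 and the others have possibility 0.

### 3.1. Value iteration need not converge

**Example 1.** The states are $I,X,Y,Z,W$. All have utility 1, except that $\mu(W)=0.5$. At $I$, action $a$ leads to $X$ and action $b$ leads to $Y$. Each other state has a single action:
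$$X\to Y,\qquad Y\to\{X,Z\},\qquad Z\to W,\qquad W\to W.$$

**Proposition 1.** *In Example 1:*

1. *For all $l\ge2$ and $c\ge1$, neither $[U^\delta_E(X)]_{l,c}$ nor the matrix of BU-VI at $X$ is eventually constant, and BU-VI never halts.*
2. *For $E\ge3$, BI-VI strictly prefers $a$ at $I$ when $E$ is odd, and $b$ when $E$ is even.*

Thus C1 and the convergence part of C4 are false.

The argument for C1 in [3] takes a limit along each trajectory and then selects the best rows. These two operations do not commute. From $X$, only one infinite trajectory avoids $W$. Yet at every positive even horizon a second trajectory avoids $W$, and it is a different one each time.

### 3.2. The limit policy need not be optimal

**Example 2.** Let $\Gamma$ be a finite directed graph, with loops allowed. The ΠMDP $M_\Gamma$ has a state of utility 1 for each vertex of $\Gamma$. It also has four absorbing states $G_1,G_2,F,B$, of utilities $1,\,1,\,0.5,\,0.2$. At a vertex $s$, the actions are:

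- $Stop$, with successors $G_1,G_2,B$;
- $Go_{s'}$, for each arc $(s,s')$, with successors $s'$ and $F$.

**Proposition 2.** *Let $\Gamma$ be a single vertex $s$ with a loop, so that there are two policies, $Stop$ and $Go$. Let $c\ge1$.*

1. *$Stop\succ^{E,s}_{l,c}Go$ for all $E\ge1$ and $l\ge2$.*
2. *BI-VI selects $Go$ at every stage $E\ge2$. So does BU-VI when $l\ge3$.*
3. *BU-PI never halts when $l\ge3$.*

Thus C2 and the optimality part of C4 are false. This failure is independent of the previous one: here every bounded evaluation converges, by Proposition 4 below. Value iteration credits $Go$ with the value of going on for a while and then stopping, which no stationary policy can do.

The same construction shows that the difficulty lies in the criterion as well as in the algorithms.

**Proposition 3.** *Let $\Gamma$ have $k$ vertices, and let $l\ge k+1$, $c\ge1$ and $E\ge k+c$. A policy of $M_\Gamma$ is optimal for $\succeq^{E,s}_{l,c}$ at a vertex $s$ if and only if it follows a longest simple path from $s$ and then plays $Stop$. Consequently:*

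1. *A policy that is optimal at all states need not exist.*
2. *Finding a policy that is optimal at a given state for all large $E$ is NP-hard, even when $c=1$ and $l$ is given in unary.*

## 4. Corrected convergence results

### 4.1. Bounded evaluation of a policy

The *transition graph* has an arc from $s$ to each successor of each pair $(s,a)$. Let $p$ be the least common multiple of the lengths of its simple cycles.

**Proposition 4** (Bounded evaluation is eventually periodic). *For every ΠMDP and all $\delta,s,l,c$,*
$$[U^\delta_{E+p}(s)]_{l,c}=[U^\delta_E(s)]_{l,c}\qquad\text{for all large }E.$$

In particular, the policy evaluation part of C1 holds when all simple cycles are loops.

**Proposition 5** (Large bounds agree). *For every ΠMDP there are $l^*,c^*$ with the following property. For each $l\ge l^*$ and $c\ge c^*$, and all $E$ large enough in terms of $l$ and $c$, the relations $\succeq^{E,s}_{l,c}$ and $\succeq^{E,s}_{l^*,c^*}$ coincide at every state $s$.*

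So C3 is true whenever the limiting preferences to which it refers exist.

### 4.2. Optimality for the first row

Call $\delta$ *$c$-optimal* if $\delta\succeq^{t,s}_{1,c}\delta'$ for every policy $\delta'$, every state $s$ and every horizon $t\ge nc$. For $c=1$, this is optimality for the optimistic qualitative utility at those horizons. Larger values of $c$ refine it by a leximin comparison of the best trajectories.

**Proposition 6** (Value iteration optimizes the first row). *For every ΠMDP with $n$ states and any tie-breaking:*

1. *BU-VI with bounds $(1,c)$ halts within $nc+1$ stages and returns a $c$-optimal policy.*
2. *For every $E\ge2n^2$, the policy $\delta_E$ of BI-VI is $c$-optimal for all $c$ simultaneously.*

The restriction to one row is necessary. With two rows, part 1 fails by Proposition 1 and part 2 fails by Proposition 2. Nor can part 2 be strengthened to convergence of $\delta_E$, even when all matrices have a single row.

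**Example 3.** Take a deterministic cycle $X_0\to X_1\to X_2\to X_0$ with utilities $0.5,\,0.2,\,1$. Add a state $I$ of utility 1, where $a$ leads to $X_0$ and $b$ leads to $X_1$. At horizon $E$, the two rows have the same entries, except that $a$ has $\mu(X_0)=0.5$ where $b$ has $\mu(X_{E\bmod3})$. So BI-VI strictly prefers $a$ when $E\equiv1$ and $b$ when $E\equiv2\pmod3$.

## 5. Conclusion

Lexicographic value iteration for stationary ΠMDPs may fail to converge, and its limit may fail to be optimal. Three weaker statements hold for the lmax(lmin) criterion. Bounded evaluations are eventually periodic, large bounds induce the same preferences at long horizons, and value iteration optimizes the first row after $2n^2$ stages.

By Proposition 3, no polynomial-time algorithm finds an optimal stationary policy for an arbitrary number of rows unless P = NP. It would be useful to identify classes of ΠMDPs for which several rows can be optimized efficiently, and to determine what holds for the pessimistic criterion.

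## Appendix A. Proofs of propositions

Call a row *perfect* if all its entries are 1. Perfect rows come first in an ordered matrix. Cutting a sorted row to $c\ge1$ entries does not change whether it is perfect.

**Proof of Proposition 1.** At states other than $I$ there is no choice, so BI-VI computes $U_E^\delta$ there. Let $N_E(s)$ be the number of perfect rows at state $s$ and stage $E$. We have $N_E(W)=0$ and $N_0(X)=N_0(Y)=N_0(Z)=1$. For $E\ge1$,
$$N_E(Z)=0,\qquad N_E(X)=N_{E-1}(Y),\qquad N_E(Y)=N_{E-1}(X)+N_{E-1}(Z).$$
Hence $(N_E(X),N_E(Y))$ equals $(1,2)$ for odd $E$ and $(2,1)$ for even $E\ge2$. These counts never exceed 2. They are therefore unchanged by truncation to $l\ge2$ rows, whether it is done at each stage or only at the end. This proves part 1.

The matrices $Q_E(I,a)$ and $Q_E(I,b)$ have $N_{E-1}(X)$ and $N_{E-1}(Y)$ perfect rows respectively. For $E\ge3$, both have at least two rows, since both include the branching at $Y$. The one with two perfect rows is strictly better, which proves part 2. □

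**Proof of Proposition 2.** At any horizon $E\ge1$, the policy $Stop$ has first column $(1,1,0.2)$. The policy $Go$ has one perfect row, from the trajectory that stays at $s$, and its second row begins with $0.5$. This proves part 1, and shows that $V_1(s)$ has exactly two perfect rows.

Suppose that $V_{E-1}(s)$ has exactly two perfect rows. Then so does $Q_E(s,Go)$, which also has a row through $F$. Its first column therefore begins with $(1,1,0.5)$. The first column of $Q_E(s,Stop)$ is $(1,1,0.2)$. So $Go$ wins in the third row, and $V_E(s)$ again has exactly two perfect rows. Part 2 follows by induction.

In BU-PI, the evaluation of $Stop$ has two perfect rows at $s$, so the same comparison makes the algorithm switch to $Go$. The evaluation of $Go$ has one perfect row at $s$. The greedy step then compares first columns beginning with $(1,0.5)$ for $Go$ and $(1,1)$ for $Stop$, and switches back. This proves part 3. □

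**Proof of Proposition 3.** Follow the policy from $s$ through the vertices of $\Gamma$. If it never plays $Stop$, its matrix has one perfect row, and its second row begins with $0.5$.

Otherwise it stops after $j\le k-1$ moves along a simple path, since a repeated vertex would make it cycle forever. Every trajectory is then absorbed by time $k$. As $E\ge k+c$, the rows cut to $c$ entries are constant, with values
$$1,\ 1,\ \underbrace{0.5,\dots,0.5}_{j},\ 0.2.$$
Such a policy beats any non-stopping policy in row 2. A policy that stops after $j'>j$ moves beats it in row $j+3\le k+1\le l$. Every simple path from $s$ is realized by some policy, so the characterization follows.

If $\Gamma$ is a cycle on two vertices, optimality at either vertex requires going on there and stopping at the other. This proves part 1.

For part 2, take $l=k+1$ and $c=1$. Computing an optimal policy at each vertex in turn decides whether $\Gamma$ has a directed Hamiltonian path, which is an NP-complete problem [9]. □

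**Proof of Proposition 4.** Fix $\delta,s,c$. Along a trajectory that follows $\delta$ from $s$, let $x_i$ be the list of the $c$ smallest levels seen up to time $i$. By (1), the pair $(s_i,x_i)$ and the next state determine the next pair. By (2), $x_i$ is nonincreasing. There are at most $K=n|L|^c$ pairs.

Take a trajectory of length $E\ge K$. Let $j$ be the first time at which a pair repeats, say $(s_j,x_j)=(s_i,x_i)$ with $i<j$. Then $x_i=\dots=x_j$, so the states $s_i,\dots,s_{j-1}$ are distinct by the minimality of $j$. They form a simple cycle, and hence $j-i$ divides $p$.

Insert $p/(j-i)$ further turns of this cycle at time $j$. The new trajectory has length $E+p$ and the same final pair. It agrees with the old one up to time $j$, so $i$ and $j$ can be read from it and the insertion undone. The map is therefore injective.

It follows that, for each $x\in L^c$, the number of trajectories with $[v_\tau]_c=x$ does not decrease from horizon $E$ to horizon $E+p$. Capped at $l$, these finitely many numbers are eventually constant on each residue class modulo $p$. They determine $[U^\delta_E(s)]_{l,c}$. □

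**Proof of Proposition 5.** Complete the matrices with rows of $*$. By Proposition 4, each entry of $U_E^\delta(s)$ is eventually constant as $E$ grows in a residue class $r$ modulo $p$. These limits form finitely many infinite arrays $\Lambda_r^\delta(s)$.

For any two distinct arrays, let $i$ be the first row in which they differ, and $j$ the first column at which these two rows differ. Choose $l^*$ and $c^*$ at least as large as all these $i$ and $j$ respectively.

For $l\ge l^*$ and $c\ge c^*$, the $(l,c)$ corners of two distinct arrays first differ at $(i,j)$. Their comparison is thus independent of $(l,c)$. Equal arrays have equal corners. Finally, for large $E\equiv r$, the corner $[U^\delta_E(s)]_{l,c}$ equals that of $\Lambda^\delta_r(s)$. □

**Proof of Proposition 6.** Let $m_E^c(s)$ be the largest $[v_\tau]_c$ over all trajectories of length $E$ from $s$, with arbitrary actions.

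*Step 1: the best long trajectories are lassos.* A *lasso* is an infinite trajectory that follows a stem of fewer than $n$ steps and then repeats a cycle of at most $n$ steps. Assign to step $i$ the two entries $\mu(s_{i-1})$ and $\pi_i$. If $\beta$ is the least level on the cycle, the sorted row of the lasso consists of the stem entries below $\beta$, followed by $\beta,\beta,\dots$. This row is constant from entry $2n-1$ on.

Let $m(s)$ be the largest row among the finitely many lassos from $s$. We claim that
$$m_E^c(s)\ge[m(s)]_c\ \text{ for all }E,\qquad\text{with equality for }E\ge nc.\tag{5}$$
The inequality follows from (2), applied to a prefix of the best lasso.

For the converse, let $\tau$ have length $E\ge nc$. Each of its first $c$ blocks of $n$ steps contains a cycle. Among these $c$ cycles, choose one whose least level $\beta$ is largest. The cycles use disjoint steps, so $v_\tau$ has at least $c$ entries that are at most $\beta$. Hence $[v_\tau]_c$ is obtained by sorting the entries of $v_\tau$ below $\beta$, appending copies of $\beta$, and cutting after $c$ entries.

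Now follow $\tau$ up to the chosen cycle, erase all cycles from this stem, and repeat the chosen cycle forever. This gives a lasso $\lambda$ whose entries below $\beta$ are a sublist of those of $v_\tau$. Therefore $[v_\tau]_c\le[v_\lambda]_c\le[m(s)]_c$, which proves (5).

*Step 2: the algorithms compute $m^c_E$.* By (1) and (3),
$$m_E^c(s)=\max_{a\in A_s}\ \max_{s'}\ [\mu(s),\pi(s'|s,a),m^c_{E-1}(s')]_c,\tag{6}$$
where $s'$ ranges over the successors of $(s,a)$. Matrices are compared on their first rows before anything else, and cutting rows preserves weak inequalities. By induction, in BI-VI and in BU-VI with bounds $(1,c)$, the first row of $V_E(s)$ cut to $c$ entries is $m^c_E(s)$, and $\delta_E(s)$ attains the outer maximum in (6).

*Step 3: a greedy policy is $c$-optimal.* Suppose that $m_E^c=m_{E-1}^c$ at all states. By (5), this holds whenever $E>nc$. By (6), the sequence is constant from then on, so both terms equal $[m(\cdot)]_c$. Each state $s$ therefore has a successor $f(s)$ under $\delta_E$ such that
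$$[m(s)]_c=\big[\mu(s),\ \pi(f(s)|s,\delta_E(s)),\ [m(f(s))]_c\big]_c.$$
Following $f$ for $t$ steps from $s_0=s$ gives a trajectory $\tau$ of $\delta_E$. Substituting $t$ times and using (1), we get
$$[m(s)]_c=\big[\mu(s_0),\pi_1,\dots,\mu(s_{t-1}),\pi_t,[m(s_t)]_c\big]_c\le[v_\tau]_c.$$
The inequality follows from (3), since $[m(s_t)]_c\le m^c_0(s_t)=[\mu(s_t)]_c$. By (5), no trajectory of length $t\ge nc$ does better than $[m(s)]_c$. Thus $\delta_E$ is $c$-optimal, which proves part 1.

*Step 4: $2n-1$ columns suffice.* Let $c_0=2n-1$ and $E\ge2n^2$, so that $E>nc_0$. Apply Step 1 to the ΠMDP restricted to the actions of $\delta_E$, and call the resulting rows $m'(s)$. Step 3 gives $[m'(s)]_{c_0}=[m(s)]_{c_0}$. Both rows are constant from entry $c_0$ on, so $m'(s)=m(s)$. By (5), applied to both processes, $\delta_E$ is $c$-optimal for every $c$. This proves part 2. □
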